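\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sv}{\mathbf s}
\newcommand{\xv}{\mathbf x}
\newcommand{\yv}{\mathbf y}
\newcommand{\zv}{\mathbf z}
\newcommand{\uv}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\nv}{\mathbf n}
\newcommand{\tv}{\mathbf t}
\newcommand{\gv}{\mathbf g}
\newcommand{\bv}{\mathbf b}
\newcommand{\ev}{\mathbf e}
\newcommand{\xiv}{\boldsymbol\xi}
\newcommand{\muv}{\boldsymbol\mu}
\newcommand{\st}{\tilde{\mathbf s}}
\newcommand{\sh}{\hat{\mathbf s}}
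\newcommand{\Om}{\mathbf O}
\newcommand{\Id}{\mathbf I}

\begin{document}

\title{One Denoiser Call per Turn Is Optimal: Decomposing Randomly Oriented Signals with Boundedly Many Messages of Subquadratic Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Plug-and-play methods such as Diffusion-within-Gibbs decompose a mixture by passing signals between separately trained priors. We ask how accurate such a method can be when the modules holding the priors may compute and exchange anything. The mixture is a sum of Gaussian noise and a fixed number of independent components in $\R^d$. Each component has a uniformly random orientation known only to its own module. The priors satisfy a regularity condition that covers i.i.d.\ sources of finite power and many stationary ones. For every fixed finite order of speakers and a budget of $o(d^2)$ bits, we find the exact optimal mean squared error as $d\to\infty$. It is given by a scalar recursion in the denoising errors of the priors, and message passing attains it with one Gaussian denoiser call per turn. If the optimal denoisers are uniformly strict contractions at the limit of the recursion, that limit cannot be beaten with $o(d^2)$ bits in any number of turns. For example, three randomly rotated binary sources cannot be separated to an error below $0.55$ per coordinate with $o(d^2)$ bits, however small the fixed noise level. With $O(d^2)$ bits the error is of the order of the noise variance.
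\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{recording} often contains several sources at once, and a good generative model may exist for each source but not for their combination. It is then attractive to keep one trained module per source and to let the modules cooperate on the mixture
\begin{equation}\label{eq:model}
\yv=\sum_{k=1}^K\xv_k+\vv,\qquad \vv\sim\mathcal N(\mathbf 0,\sigma^2\Id_d).
\end{equation}
The Diffusion-within-Gibbs (DiG) sampler of Zhang, Guo and Eldar \cite{zge} works this way. Each module in turn receives a residual and returns a denoised sample. With exact diffusion models and positive prior densities, the iterates converge to the posterior as the number of sweeps grows.

That guarantee does not say what modularity costs in a run of limited length. Two questions arise:
\begin{enumerate}
\item How small an error can separately trained modules reach in a given number of exchanges?
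\item Would a richer interface than denoising do better? A module could also return likelihoods, Jacobian products, large batches of samples, or a code designed for the task.
\end{enumerate}
This paper answers both for components in random relative orientation, by treating decomposition as a communication problem.

\subsection{Related Work}

\textit{Diffusion-based samplers} such as DiG and DPnP \cite{xuchi} come with asymptotic consistency guarantees. Posterior sampling with a diffusion prior is intractable for some priors under cryptographic assumptions \cite{gupta}. Neither kind of result gives the best achievable error for a given collection of priors.

\textit{Message-passing methods} have an exactly predictable error under random rotations \cite{oamp,vamp}. The prediction, called state evolution, extends to Lipschitz plug-in denoisers \cite{fletcher} and has been used with score functions \cite{wadayama}. Algorithm~\ref{alg} below belongs to this family, and we do not claim it as new. The fact that its latest messages summarize the earlier ones is close to the analysis in \cite{takeuchi}. Random orientation as a model of incoherent components follows McCoy and Tropp \cite{mccoy}.

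\textit{Optimality results} for message passing are the closest earlier work. In several estimation models, state evolution is optimal among Lipschitz iterations with a fixed number of steps \cite{cmw,mw,dudeja}, or among polynomials of fixed degree \cite{mwein}. Those theorems restrict the form of the algorithm. Ours restrict only communication. Each module sees its whole matrix and has unlimited computing power, and in the second theorem the number of steps may grow with $d$.

\textit{Communication lower bounds} have been studied for convex optimization \cite{tsitsiklis,arjevani,ghadiri} and distributed estimation \cite{braverman}. Arjevani and Shamir \cite{arjevani}, for instance, prove a quadratic bound for one round and treat many rounds under a span assumption. We know of no published result that identifies state evolution as the exact limit of general interactive protocols.

\subsection{Main Results}

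Let $m_k(\tau)$ be the optimal error per coordinate for denoising source $k$ alone at noise variance $\tau$. Define
\begin{equation}\label{eq:V}
V_k(\tau)=\frac{\tau\,m_k(\tau)}{\tau-m_k(\tau)}.
\end{equation}
Start with $\nu_k$ equal to the power of source $k$. Maintain the first relation below for all $k$, and apply the second whenever module $k$ speaks:
\begin{equation}\label{eq:SE}
\tau_k=\sigma^2+\sum_{l\ne k}\nu_l,\qquad \nu_k\leftarrow V_k(\tau_k).
\end{equation}
The following statements hold for regular priors in random orientation (Assumptions~\ref{as:orient} and~\ref{as:reg}), as $d\to\infty$ with $K$ and $\sigma>0$ fixed.
\begin{enumerate}
\item For any fixed finite order of speakers, the optimal error for source $k$ with $o(d^2)$ bits is exactly $m_k(\tau_k)$. One denoiser call per turn attains it (Theorem~\ref{thm:fixed}). This holds for every regular collection of priors, not only for a worst case.
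\item If the optimal denoisers are uniformly strict contractions at the limit of \eqref{eq:SE}, the limiting error cannot be beaten with $o(d^2)$ bits, whatever the number of turns (Theorem~\ref{thm:any}).
\item The resulting loss can be large. For $K\ge3$ binary sources and small $\sigma$, reaching error $1/2$ takes $\Theta(d^2)$ bits, although the Bayes error is $O(\sigma^2)$ (Corollary~\ref{cor:binary}).
\end{enumerate}

Section~\ref{sec:prelim} collects tools and Section~\ref{sec:problem} defines the model. Section~\ref{sec:alg} analyzes the reference algorithm, and Section~\ref{sec:theory} states the converses. Sections~\ref{sec:examples} and~\ref{sec:conclusion} give examples and conclude. The main proofs are in the appendices.

\textbf{Notation:} For scalars, $X\lesssim Y$ means that $(X-Y)_+\to0$ in probability, and $X\approx Y$ means that both directions hold. For vectors, $\xv\simeq\xv'$ means $\|\xv-\xv'\|=o_P(\sqrt d)$. We write
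\[
\ell(X|W)=d^{-1}\log p(X|W)
\]
for the normalized conditional log-density, or log-probability, at the realized values. Also $\mmse(\xv|W)=\E\|\xv-\E[\xv|W]\|^2$, and $\varphi_a$ is the density of $\mathcal N(\mathbf0,a\Id)$. Unless specified otherwise, $\nv$ is fresh standard Gaussian noise.

\section{Preliminaries}\label{sec:prelim}

\subsection{Gaussian Channels}

Let $Y_\lambda=\sqrt\lambda\,\xv+\nv$ with $\E\|\xv\|^2<\infty$. The I--MMSE identity \cite{gsv} gives
\begin{equation}\label{eq:immse}
\tfrac\lambda2\mmse(\xv|W,Y_\lambda)\le I(\xv;Y_\lambda|W)\le\tfrac\lambda2\mmse(\xv|W).
\end{equation}
The derivative of $\mmse(\xv|W,Y_\lambda)$ is $-\E\|\Cov(\xv|W,Y_\lambda)\|_F^2$. Hence, for every $\lambda_0>0$, some $\lambda\le\lambda_0$ satisfies
\begin{equation}\label{eq:pin}
\E\|\Cov(\xv|W,Y_\lambda)\|_F^2\le\E\|\xv\|^2/\lambda_0.
\end{equation}
This way of weakening correlations comes from \cite{eldan,elalaoui}.

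\subsection{Comparing Log-Densities}

If $q(\cdot|W)\ge0$ has total mass at most one, Markov's inequality gives
\begin{equation}\label{eq:code}
\Pr\{d^{-1}\log q(X|W)>\ell(X|W)+\epsilon\}\le e^{-\epsilon d}.
\end{equation}
In particular $\ell(X|W)\lesssim\ell(X|W,W')$.

Call a random density \emph{$\eta$-smooth} if it is the convolution of $\varphi_{\eta^2}$ with a probability measure that puts mass at least $1/2$ in a centered ball of radius $O_P(\sqrt d)$. Part (a) below is essentially due to Polyanskiy and Wu \cite{pw}.

\begin{lemma}\label{lem:smooth}
(a) Let $f$ be $\eta$-smooth with $\eta$ fixed. If $\xv\simeq\xv'$ and $\|\xv\|=O_P(\sqrt d)$, then $d^{-1}\log f(\xv)\approx d^{-1}\log f(\xv')$.

(b) The surface integral of an $\eta$-smooth density over any sphere is at most $\sqrt d/\eta$.

(c) Let $\xv$ and a list $\mathcal C$ of boundedly many vectors have a jointly rotation-invariant law. Suppose that their Gram matrix divided by $d$ converges in probability to a constant positive definite matrix. Suppose also that $\xv=\xv_0+\eta\nv$, with $\nv$ independent of $(\xv_0,\mathcal C)$ and $d^{-1}\le\eta=O(1)$. Then $\ell(\xv|\mathcal C)\approx-\frac12\log(2\pi e\rho)$, where $\rho$ is the limit of $\operatorname{dist}(\xv,\operatorname{span}\mathcal C)^2/d$.
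\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:smooth}.
\end{IEEEproof}

\subsection{Two Geometric Inequalities}

Haar measure $\mathsf H$ on $\SO(n)$, $n\ge3$, satisfies a transport inequality in the Frobenius metric \cite{otto,meckes}. For an absolute constant $C$ and every law $\mathsf P$,
\begin{equation}\label{eq:T2}
W_2^2(\mathsf P,\mathsf H)\le(C/n)\,\mathrm{KL}(\mathsf P\|\mathsf H).
\end{equation}
Optimal couplings can be chosen measurably \cite[Cor.~5.22]{villani}.

Next, let $\Gamma$ be the law of $K$ independent Gaussian vectors with covariances $b_k\Id$, $b_k>0$, conditioned on their sum. Let $\Gamma_k$ be its marginals and $w_k=b_k/\sum_lb_l$. For all $F_k\ge0$,
\begin{equation}\label{eq:BL}
\int\prod_kF_k(\zv_k)^{1-w_k}\,d\Gamma\le\prod_k\Big(\int F_k\,d\Gamma_k\Big)^{1-w_k}.
\end{equation}
This is the geometric Brascamp--Lieb inequality \cite{barthe}. Indeed, the projections of the coordinate vectors of $\R^K$ onto $(\sqrt{w_1},\dots,\sqrt{w_K})^\perp$ form a Parseval frame with squared lengths $1-w_k$.

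\section{Modular Decomposition}\label{sec:problem}

\subsection{Problem Formulation and Assumptions}

Fix $K\ge2$ and $\sigma>0$ in \eqref{eq:model}.

\begin{assumption}[Random orientation]\label{as:orient}
$\xv_k=\Om_k\sv_k$, where $\Om_k$ is Haar distributed on $\SO(d)$. All $\Om_k$, all $\sv_k$ and $\vv$ are independent.
\end{assumption}

\begin{assumption}[Regular priors]\label{as:reg}
For each $k$, as $d\to\infty$:
\begin{enumerate}
\item $\|\sv_k\|^2/d\to P_k\in(0,\infty)$ in $L^1$.
\item For every $\tau>0$, $\|\sv_k-\E[\sv_k|\sv_k+\sqrt\tau\nv]\|^2/d$ converges in $L^1$ to a constant $m_k(\tau)$, and $m_k$ is continuous.
\item For all $\tau,\epsilon>0$ and large $d$, some denoiser has mean squared error at most $d(m_k(\tau)+\epsilon)$ and a Lipschitz constant bounded independently of $d$.
\end{enumerate}
\end{assumption}

A \emph{modular method} is a protocol of the following kind. The laws of the $\sv_k$, the value of $\sigma$, the observation $\yv$ and a random string are public. Only module $k$ knows $\Om_k$, and hence its actual prior, the law of $\Om_k\sv_k$ given $\Om_k$. The modules write at most $B$ bits on a public board. The public data determine who writes next, and each bit is any measurable function of the writer's rotation and the public data. Finally, module $k$ estimates $\xv_k$ from $\Om_k$ and the public data.

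The \emph{risk} $\mathcal R_k$ is the mean squared error of this estimate divided by $d$, averaged over all randomness, including the rotations. A method \emph{follows the schedule} $(k_1,\dots,k_N)$ if the board consists of $N$ blocks of fixed lengths, called turns, written by these modules in order.

\begin{problem}[Limit of modular decomposition]
Find the smallest asymptotic risk of a modular method with $B=o(d^2)$.
\end{problem}

\subsection{Scope of the Model}

\paragraph*{1) Priors}
Assumption~\ref{as:reg} holds for i.i.d.\ entries, or i.i.d.\ blocks of fixed length, with finite positive power. This follows from the law of large numbers and the density of Lipschitz functions in $L^2$. Sliding-window denoisers give the same conclusion for stationary ergodic sources of finite positive power whose curve $m_k$ is continuous. Discrete and exactly sparse priors are allowed.

\paragraph*{2) Methods}
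DiG in finite precision is a modular method with a cyclic schedule. This remains true with any warm-up and with parallel chains whose samples are averaged. It also remains true with imperfect networks, provided that each depends only on its own prior and independent randomness.

\paragraph*{3) Budget}
With $O(d^2)$ bits a module can publish its rotation to any fixed accuracy. The condition $B=o(d^2)$ thus excludes handing over the prior itself.

\section{One Denoiser Call per Turn}\label{sec:alg}

Linear estimation gives $m_k(\tau)\le P_k\tau/(P_k+\tau)$, so $V_k\le P_k$. The quantity $V_k(\tau)+\tau$ is the reciprocal of the limiting Fisher information per coordinate of $\sv_k+\sqrt\tau\nv$. By Stam's inequality \cite{blachman}, $V_k$ is therefore nondecreasing. Hence all $\nu_k$ and $\tau_k$ are nonincreasing along \eqref{eq:SE}.

Let $\tau_k^{(N)}$ be the value after $N$ turns, and let $\tau_k^*$ be the limit under the cyclic schedule. Monotonicity gives $\tau_k^{(N)}\ge\tau_k^*$ for every schedule.

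\begin{algorithm}[t]
\caption{Message passing with one denoiser call per turn}\label{alg}
\begin{algorithmic}
\REQUIRE Observation $\yv$, schedule $(k_1,\dots,k_N)$
\STATE $\hat\xv_k\gets\mathbf0$ and $\nu_k\gets P_k$ for all $k$
\STATE Maintain $\uv_k=\yv-\sum_{l\ne k}\hat\xv_l$ and $\tau_k=\sigma^2+\sum_{l\ne k}\nu_l$
\FOR{$j=1,\dots,N$}
\STATE $k\gets k_j$, $\alpha\gets m_k(\tau_k)/\tau_k$, $\Delta_j\gets\nu_k-V_k(\tau_k)$
\IF{$\Delta_j>0$}
\STATE Publish $\tv_j=\dfrac{\Om_kD_k(\Om_k^\top\uv_k;\tau_k)-\alpha\uv_k}{1-\alpha}-\hat\xv_k$
\STATE $\hat\xv_k\gets\hat\xv_k+\tv_j$, $\nu_k\gets V_k(\tau_k)$
\ENDIF
\ENDFOR
\RETURN $\Om_kD_k(\Om_k^\top\uv_k;\tau_k)$ at each module $k$
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, $D_k$ is a denoiser from Assumption~\ref{as:reg}, with $\epsilon\to0$ sufficiently slowly. The minimum mean squared error (MMSE) denoiser itself may be used if it is Lipschitz uniformly in $d$. Final estimates are projected onto a ball of radius $C\sqrt d$ with $C$ a large constant.

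We use two versions of the algorithm. The \emph{rounded} version replaces each increment $\tv_j$ by the nearest point of a fixed $1$-net of the ball of radius $d$, and writes $O(d\log d)$ bits. The \emph{dithered} version adds $d^{-1}\nv$ to each $\tv_j$. It is rotation equivariant and serves as a tool in the converse proofs.

\subsection{State Evolution}

For the analysis, split $\vv=\sum_k\vv_k$ into independent Gaussian parts of variance $\omega=\sigma^2/K$. Put
\[
\zv_k=\xv_k+\vv_k,\qquad \st_k=\Om_k^\top\zv_k,
\]
so that $\yv=\sum_k\zv_k$.

\begin{lemma}\label{lem:SE}
Under Assumptions~\ref{as:orient} and~\ref{as:reg}, both versions satisfy the following after any fixed number of turns.

(a) Consider the published increments $\tv_j$, the errors $\xv_k-\hat\xv_k$ and the vectors $\vv_k$. Their Gram matrix divided by $d$ converges in probability to the diagonal matrix with entries $\Delta_j$, $\nu_k$ and $\omega$.

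(b) For each $k$ there is a standard Gaussian $\nv_k$, independent of $(\sv_k,\st_k)$, such that
\[
\Om_k^\top\uv_k\simeq\uv_k^\circ:=\st_k+\sqrt{\tau_k-\omega}\,\nv_k.
\]
Moreover, $\Om_k^\top\hat\xv_k$ is $\simeq$ to a function of $\uv_k^\circ$ and of variables independent of $(\sv_k,\st_k,\nv_k)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:SE}.
\end{IEEEproof}

\subsection{What the Algorithm Reveals}

From now on Assumptions~\ref{as:orient} and~\ref{as:reg} are in force, and $T$ is the list consisting of $\yv$ and the dithered increments. Define
\begin{gather*}
w_k=\frac{\nu_k+\omega}{\nu_k+\tau_k},\qquad r_k=w_k(\tau_k-\omega),\\
\bar\zv_k=\hat\xv_k+w_k(\uv_k-\hat\xv_k).
\end{gather*}
Let $\Gamma$ be the law of independent vectors $\mathcal N(\hat\xv_k,(\nu_k+\omega)\Id)$ conditioned to sum to $\yv$. Its marginals are $\Gamma_k=\mathcal N(\bar\zv_k,r_k\Id)$. Densities of $\zv=(\zv_1,\dots,\zv_K)$ refer to the first $K-1$ blocks. Lemma~\ref{lem:SE}(a) gives $\|\zv_k-\bar\zv_k\|^2/d\approx r_k$.

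Let $q_k(\cdot|\uv)$ be the density of $\st_k$ given $\uv_k^\circ=\uv$. With $\theta=1-\omega/\tau_k$, the error $\st_k-\E[\st_k|\uv_k^\circ]$ is $\theta(\sv_k-\E[\sv_k|\uv_k^\circ])$ plus independent Gaussian noise of variance $\theta\omega$. Its squared norm per coordinate therefore tends to
\begin{equation}\label{eq:mtilde}
\tilde m_k(\tau_k)=\frac{(V_k(\tau_k)+\omega)(\tau_k-\omega)}{V_k(\tau_k)+\tau_k}.
\end{equation}
In particular, $r_k=\tilde m_k(\tau_k)$ just after a turn of module $k$.

\begin{lemma}\label{lem:post}
We have $\ell(\zv|T)\approx d^{-1}\log\Gamma(\zv)$ and
\begin{gather*}
\ell(\zv_k|T)\approx d^{-1}\log\Gamma_k(\zv_k)\approx-\tfrac12\log(2\pi er_k),\\
\ell(\st_k|\Om_k,T)\approx\tfrac1d\log q_k(\st_k|\Om_k^\top\uv_k)\approx\ell(\st_k|\uv_k^\circ).
\end{gather*}
\end{lemma}

The next lemma says that a little extra information cannot improve a module's estimate by much.

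\begin{lemma}\label{lem:stable}
Let $W$ determine $(\Om_k,T)$, and suppose that $\ell(\st_k|W)\lesssim\ell(\st_k|\Om_k,T)+\delta$.

(a) If $\delta=0$, then $\liminf\mmse(\st_k|W)/d\ge\tilde m_k(\tau_k)$.

(b) If $\sv_k$ and $W$ are independent given $\st_k$, then for all $\lambda>0$,
\[
\liminf\frac{\mmse(\sv_k|W)}d\ge m_k\Big(\frac{\tau_k}{1+\lambda\tau_k}\Big)-\frac{2\delta}\lambda.
\]
\end{lemma}
\begin{IEEEproof}[Proof of Lemmas~\ref{lem:post} and~\ref{lem:stable}]
See Appendix~\ref{app:post}.
\end{IEEEproof}

\section{Theoretical Analysis and Discussion}\label{sec:theory}

\subsection{Optimality among All Interfaces}

\begin{theorem}\label{thm:fixed}
Let Assumptions~\ref{as:orient} and~\ref{as:reg} hold, and fix a schedule of $N$ turns. Every sequence of modular methods that follows this schedule with $B=o(d^2)$ satisfies
\[
\liminf_{d\to\infty}\mathcal R_k\ge m_k(\tau_k^{(N)}),\qquad k=1,\dots,K.
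\]
The rounded version of Algorithm~\ref{alg} attains all $K$ bounds simultaneously with $O(d\log d)$ bits.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:fixed}.
\end{IEEEproof}

Theorem~\ref{thm:fixed} leaves room for a method that accumulates tiny gains over a number of turns growing with $d$. The next theorem excludes this under one further condition.

\begin{theorem}\label{thm:any}
Let Assumptions~\ref{as:orient} and~\ref{as:reg} hold. Suppose there is $L<1$ such that, for all $k$ and $d$, the MMSE denoiser of $\sv_k$ at noise variance $\tau_k^*$ is $L$-Lipschitz. Then every sequence of modular methods with $B=o(d^2)$, with any number and order of turns, satisfies
\[
\liminf_{d\to\infty}\mathcal R_k\ge m_k(\tau_k^*),\qquad k=1,\dots,K.
\]
Thus improving on $m_k(\tau_k^*)$ by a fixed amount requires $\Omega(d^2)$ bits.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:any}.
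\end{IEEEproof}

The condition concerns only the noise level $\tau_k^*$. The prior may be discrete, and its denoiser may be strongly expansive at the true noise level $\sigma^2$.

\subsection{Why Other Messages Do Not Help}

Fix the random string of a competing method, and let $\Pi$ be its board at a given time. We run the dithered algorithm on the same data and measure what $\Pi$ adds to $T$:
\begin{align*}
c&=\ell(\zv|T,\Pi)-\ell(\zv|T),\\
c_k&=\ell(\zv_k|T,\Pi)-\ell(\zv_k|T),\\
a_k&=\ell(\zv_k|\Om_k,T,\Pi)-\ell(\zv_k|\Om_k,T).
\end{align*}
The first two are gains of an outside observer, and $a_k$ is the gain of module $k$.

The main step bounds the observer's gain by the module's. After $o(d^2)$ bits, $\Om_k$ is within Frobenius distance $o(\sqrt d)$ of a fresh Haar matrix. The part of the signal that module $k$ cannot predict barely feels this difference, so from outside it looks like isotropic noise.

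\begin{lemma}\label{lem:transfer}
Fix $k$ and drop it from the notation. Let $\Pi$ be any random variable with $\exp(o(d^2))$ values. Let $f$ be an $\eta$-smooth density determined by $(T,\Pi)$, with $\eta$ fixed. There are a random vector $Y$ and an estimate $\sh$, determined by $(\Om,T,\Pi,Y)$, such that
\begin{gather}
\ell(\st|\Om,T,\Pi,Y)\approx\ell(\st|\Om,T,\Pi),\label{eq:tr1}\\
\langle\st-\sh,\ \sh-\Om^\top\bar\zv\rangle=o_P(d).\label{eq:tr2}
\end{gather}
Moreover, every sub-probability density $g$ determined by $(\Om^\top T,\sh)$ satisfies
\begin{multline}\label{eq:tr3}
d^{-1}\log\big(f(\Om\st)\,g(\st)\big)\\
\lesssim\ell(\st|\Om,T,\Pi)-\tfrac12\log\big(2\pi e\|\st-\sh\|^2/d\big).
\end{multline}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:transfer}.
\end{IEEEproof}

The second step tracks who supplied the information. Given $\yv$, the rotations that produce a given board form a product set $\mathcal A_1\times\dots\times\mathcal A_K$. Here $\mathcal A_k$ consists of the rotations consistent with the bits of module $k$. Let $\mathsf P_k$ be the law of $\Om_k$ given $(\zv_k,T)$. For probability measures $\mathsf Q_k$ determined by $T$, define at the realized board
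\[
S_k=d^{-1}\log\big(\mathsf P_k(\mathcal A_k)/\mathsf Q_k(\mathcal A_k)\big).
\]
The following lemma is a pointwise relative of the comparison between internal and external information cost \cite{barak}.

\begin{lemma}\label{lem:account}
We have $0\lesssim S_k$, $0\lesssim c_k\lesssim c$, and
\[
a_k\lesssim\sum_{l\ne k}S_l,\qquad c\lesssim\sum_lS_l.
\]
If $\mathsf Q_k$ is the law of $\Om_k$ given $T$, then also $S_k\lesssim c_k-a_k$. The probability that any of these inequalities fails by a fixed $\epsilon>0$ is exponentially small in $d$, uniformly over protocols.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:account}.
\end{IEEEproof}

\subsection{Consequences and Limitations}

Within this model, the denoising curves $m_k$ determine the optimal error of a fixed schedule. These are the optimal training losses of the separate diffusion models, so no mixture data are needed to compute the benchmark. No warm-up or network design lets a fixed number of finite-precision DiG sweeps beat it.

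The theorems concern mean squared error, identity sensing operators and $d\to\infty$. They bound communication and do not assert computational hardness. Algorithm~\ref{alg} is an estimator and is not claimed to sample the posterior. We have not proved Theorem~\ref{thm:any} without the contraction condition.

\section{Examples}\label{sec:examples}

\subsection{Sources with a Common Denoising Curve}

\begin{corollary}\label{cor:rule}
Let Assumptions~\ref{as:orient} and~\ref{as:reg} hold with $m_1=\dots=m_K=m$. Consider methods with a fixed schedule and $o(d^2)$ bits.

(a) If $m(\tau_0)\ge\tau_0/K$ for some $\tau_0>0$, then $\tau_k^*\ge\tau_0$. Every such method has asymptotic risk at least $m(\tau_0)$, for every $\sigma>0$.

(b) If $m(\tau)<\tau/K$ for all $\tau>0$, the infimum of the asymptotic risk over such methods tends to zero as $\sigma\to0$.
\end{corollary}
\begin{IEEEproof}
Write $V$ for the common function $V_k$. The inequality $m(\tau)\ge\tau/K$ is equivalent to $(K-1)V(\tau)\ge\tau$. In case (a), induction gives $\nu_k\ge V(\tau_0)$ and $\tau_k\ge\tau_0$ at all times. In case (b), the bounded quantity $\tau=\max_k\tau_k^*$ satisfies $\tau\le\sigma^2+(K-1)V(\tau)$. By continuity it has no positive limit point as $\sigma\to0$. Now apply Theorem~\ref{thm:fixed}.
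\end{IEEEproof}

\subsection{Binary Sources}

\begin{corollary}\label{cor:binary}
Let Assumption~\ref{as:orient} hold with $K\ge3$, each $\sv_k$ uniform on $\{\pm1\}^d$, and $0<\sigma\le1$. Every sequence of modular methods with $o(d^2)$ bits has $\liminf\mathcal R_k>0.55$, whatever the number of turns. A method with $O(Kd^2\log(3K/\sigma))$ bits has $\limsup\mathcal R_k\le4^{K+4}\sigma^2$.
\end{corollary}
\begin{IEEEproof}
The MMSE denoiser is $\tanh(\cdot/\tau)$, which is $1/\tau$-Lipschitz. For a standard normal $n$, the bound $\operatorname{sech}x\ge e^{-x^2/2}$ gives
\[
m(\tau)=e^{-1/(2\tau)}\,\E\operatorname{sech}(n/\sqrt\tau)\ge\frac{e^{-1/(2\tau)}}{\sqrt{1+1/\tau}}.
\]
Thus $m(3/2)>0.55>(3/2)/K$. Corollary~\ref{cor:rule}(a) gives $\tau_k^*\ge3/2$, and Theorem~\ref{thm:any} applies with $L=2/3$.

For the upper bound, module $k$ publishes a point $\hat\Om_k$ of an operator-norm net, within $\sigma/K$ of $\Om_k$. Everyone then finds sign vectors $\sv_k'$ minimizing $\|\yv-\sum_k\hat\Om_k\sv_k'\|$. When $\|\vv\|\le2\sigma\sqrt d$, the true signs have residual at most $3\sigma\sqrt d$, and so
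\[
\Big\|\sum_k\Om_k(\sv_k-\sv_k')\Big\|\le8\sigma\sqrt d.
\]
A ball of radius $a$ covers at most a fraction $(a/b)^{d-1}$ of a sphere of radius $b$. Hence a fixed candidate with some $\|\sv_k-\sv_k'\|\ge2^{K+4}\sigma\sqrt d$ satisfies the display with probability at most $2^{-(K+1)(d-1)}$. A union bound over the $2^{Kd}$ candidates finishes the proof.
\end{IEEEproof}

For small $\sigma$, an exact posterior sample is therefore nearly correct, since its risk is twice the Bayes risk. Yet DiG at fixed numerical precision needs $\Omega(d)$ sweeps even to reach risk $1/2$. So does every method that writes $O(d)$ bits per sweep.

\section{Conclusion}\label{sec:conclusion}

For regular priors in random orientation, Gaussian denoising is an asymptotically optimal interface between separately trained modules with $o(d^2)$ bits of communication. We proved this for every fixed schedule, and for unlimited interaction under a contraction condition. Removing that condition and treating general sensing operators remain open.

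\appendices

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

Let $f$ be the density of $\bv+\eta\nv$, where $\Pr\{\|\bv\|\le R\}\ge1/2$. Write $\E_\xv$ for expectation given $\bv+\eta\nv=\xv$. Then $\nabla\log f(\xv)=\E_\xv[\bv-\xv]/\eta^2$, and
\[
\E_\xv e^{\|\bv-\xv\|^2/2\eta^2}=\frac1{\E e^{-\|\bv-\xv\|^2/2\eta^2}}\le2e^{(\|\xv\|+R)^2/2\eta^2}.
\]
Jensen's inequality yields
\begin{equation}\label{eq:grad}
\|\nabla\log f(\xv)\|\le(\|\xv\|+R+2\eta)/\eta^2,
\end{equation}
which proves (a).

For (b), apply the divergence theorem outside the sphere to $f$ times the unit radial field. That field has nonnegative divergence, so the surface integral is at most $\int\|\nabla f\|\le\sqrt d/\eta$.

For (c), the lower bound is \eqref{eq:code} with a Gaussian density of variance $\rho$, centered at the limiting linear predictor of $\xv$ from $\mathcal C$. For the upper bound, $f=p(\cdot|\mathcal C)$ is $\eta$-smooth and is constant on the orbit of $\xv$ under rotations fixing $\mathcal C$. By \eqref{eq:grad}, $\log f$ changes by $O_P(\sqrt d)$ within distance $d^{-2}$ of this orbit. The orbit is a sphere of bounded codimension and squared radius $d\rho+o_P(d)$. Its neighborhood thus has volume $(2\pi e\rho)^{d/2}e^{o_P(d)}$, and $\int f=1$ gives the claim.

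\section{Proof of Lemma~\ref{lem:SE}}\label{app:SE}

\emph{An orthogonality property.} Let $\sv$ be a regular source, $\uv^\circ=\sv+\gv$ with independent $\gv\sim\mathcal N(\mathbf0,\tau\Id)$, and $\xiv=\sv-\E[\sv|\uv^\circ]$. Let $\bv$ be a function of $\uv^\circ$ and of some $Z$ independent of $(\sv,\gv)$, with $\|\bv\|=O_P(\sqrt d)$. Then
\begin{equation}\label{eq:orth}
\langle\xiv,\bv\rangle=o_P(d).
\end{equation}
To see this, let $\varsigma$ be the sign of $\langle\xiv,\bv\rangle$ and $Y_\lambda=\sqrt\lambda\sv+\nv$. Conditioning on $\varsigma$ lowers $I(\sv;Y_\lambda|\uv^\circ,Z)$ by at most $\log2$. By \eqref{eq:immse} and the continuity of the denoising curve, it lowers the MMSE by $o(d)$. On the other hand, adding a suitable multiple of $\varsigma\bv/\|\bv\|$ to the estimate lowers its error by $(\E|\langle\xiv,\bv/\|\bv\|\rangle|)^2$. This proves \eqref{eq:orth}.

\emph{Induction hypothesis.} We construct an ideal copy of the list in (a), whose members are $\simeq$ to the real ones. Call the entries $\Delta_j,\nu_k,\omega$ their nominal variances. For module $k$, call a member \emph{foreign} unless it is its own increment or error. We maintain the following properties.
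\begin{enumerate}
\item The ideal list satisfies (a), and members of nominal variance zero vanish. Each $\xv_k$ is the sum of its ideal increments and ideal error.
\item For each $k$, the images of the foreign members under $\Om_k^\top$ are $\simeq$ to independent Gaussian vectors with the nominal variances, independent of $\sv_k$. The vector attached to $\vv_k$ is exactly $\Om_k^\top\vv_k$.
\item Let $\gv_k$ be the sum of the Gaussians attached to all $\vv_l$ and to the foreign errors, and put $\uv_k^\circ=\sv_k+\gv_k$. The image of each own increment is $\simeq$ to a function of $\uv_k^\circ$ and the Gaussians attached to foreign increments.
\item The construction has accessed $\Om_k$ only through pairs $(\bv,\Om_k\bv)$ with $\Om_k\bv$ in the span of the ideal list.
\end{enumerate}
These imply the lemma. Initially the ideal list is the real one. The foreign vectors $\Om_k^\top\xv_l$ have independent uniform directions, and become Gaussian when their lengths are replaced by independent scaled chi variables.

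\emph{The speaker.} Let module $k$ speak with $\Delta=\nu-V>0$, dropping indices. The real input satisfies $\Om^\top\uv\simeq\uv^\circ$. Let the Lipschitz constant of $D$ grow slowly enough that $D(\Om^\top\uv)\simeq D(\uv^\circ)$, while its excess risk is $o(d)$. Then $D(\Om^\top\uv)\simeq\E[\sv|\uv^\circ]$. The new real error is therefore $\simeq\Om\ev$, where
\[
\ev=(\xiv+\alpha\gv)/(1-\alpha).
\]
Take $\Om\ev$ as the new ideal error, or $\mathbf0$ if $V=0$. The ideal increment is the old error minus the new one.

By \eqref{eq:orth}, $\langle\xiv,\sv\rangle/d\approx m$ and $\langle\xiv,\gv\rangle/d\approx-m$. Since $\alpha=m/\tau$,
\[
\|\ev\|^2/d\approx V,\quad\langle\ev,\gv\rangle/d\approx0,\quad\langle\ev,\sv-\ev\rangle/d\approx0.
\]
The new error is asymptotically orthogonal to all earlier increments. Indeed, this holds for $\xiv$ by \eqref{eq:orth} and properties 2 and 3, and for $\gv$ by property 1. Each Gaussian summand of $\gv$ is a multiple of $\gv$ plus a Gaussian vector independent of $(\sv,\gv)$, so it too is asymptotically orthogonal to $\ev$.

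The new increment is $\simeq$ to $\Om(\sv-\ev)$ minus the earlier own increments. It is thus asymptotically orthogonal to the new error. As a difference of the old and new errors, it is also asymptotically orthogonal to every other member, and has squared norm $d\Delta+o_P(d)$. This proves property 1, and property 3 for the speaker.

\emph{A listener.} Fix $l\ne k$. Condition on all other rotations, all $\sv_i$ and $\vv_i$, the auxiliary randomness used so far, and the action of $\Om_l^\top$ on the old ideal list. By property 4, $\Om_l$ is uniform subject to this action, and the new ideal increment is determined.

The nonzero old members have a positive definite limiting Gram matrix. Hence the increment is $\simeq$ to $\Delta/\nu$ times the old error of module $k$, plus a vector orthogonal to the old list with squared norm $d\Delta(1-\Delta/\nu)+o_P(d)$. The image of this vector under $\Om_l^\top$ has a uniform direction in a subspace of bounded codimension. Rescaling it and filling in the missing coordinates couples it to a Gaussian $\gv'$ of variance $\Delta(1-\Delta/\nu)$, independent of the conditioning.

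Let $\gv_{\rm old}$ be the Gaussian attached to the old error. Attach $(\Delta/\nu)\gv_{\rm old}+\gv'$ to the increment and the remainder of $\gv_{\rm old}$ to the new error. These two vectors are independent, with variances $\Delta$ and $V$. The old $\uv_l^\circ$ is the new one plus the Gaussian of the increment. Thus properties 2--4 persist.

\section{Proofs of Lemmas~\ref{lem:post} and~\ref{lem:stable}}\label{app:post}

We first record a conditional independence property. The pairs $(\Om_k,\zv_k)$ are independent, and the density of each dithered increment depends only on the speaker's rotation and the earlier part of $T$. Consequently:

\smallskip
\noindent(CI) Given $(\zv,T)$, the rotations are independent. The law of $\Om_k$ is then $\mathsf P_k$, which depends only on $\zv_k$ and on $T$ up to the latest turn of module $k$.
\smallskip

\emph{Proof of Lemma~\ref{lem:post}.} For $l\ne k$, the vector $\zv_k$ contains the Gaussian summand $(\vv_k-\vv_l)/2$, which does not affect $T$ or any $\zv_i$ with $i\ne k,l$. Apply Lemma~\ref{lem:smooth}(c) to $\zv_k$ given $T$, and to $\zv_k$ given $(T,\zv_1,\dots,\zv_{k-1})$ for $k<K$. By Lemma~\ref{lem:SE}(a), the limiting linear predictors and residual variances are those of $\Gamma$. This proves the claims about $\ell(\zv_k|T)$ and $\ell(\zv|T)$.

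Call $\yv$ and the increments of the other modules \emph{incoming}. Let $\Lambda$ be the product of their conditional densities, each given $(\zv_k,\Om_k)$ and the earlier part of $T$. Define $\bar\Lambda$ in the same way without $\zv_k$. The densities of the own increments cancel in Bayes' rule, so
\[
p(\st_k|\Om_k,T)=p(\st_k)\,\Lambda/\bar\Lambda.
\]
Compare this with the following probability density on the incoming vectors, given $(\zv_k,\Om_k)$:
\[
\Lambda^\circ=\varphi_{\tau_k-\omega}(\uv_k-\zv_k)\prod_{\text{incoming }j}\varphi_{\Delta_j}(\tv_j).
\]
If $\bar\Lambda^\circ$ is its average over the prior of $\st_k$, then $q_k(\st_k|\Om_k^\top\uv_k)=p(\st_k)\Lambda^\circ/\bar\Lambda^\circ$. Factor $\bar\Lambda^\circ$ in time order and apply \eqref{eq:code} to each factor. This gives $d^{-1}\log\bar\Lambda^\circ\lesssim d^{-1}\log\bar\Lambda$.

By (CI), $\Om_k$ can be dropped from the conditioning in $\Lambda$, and Lemma~\ref{lem:smooth}(c) applies to each factor. The vector $\zv_k$ and the own increments are asymptotically orthogonal to $\yv-\zv_k$ and the incoming increments. The residual variances therefore multiply to the limiting Gram determinant of the latter vectors, which is $(\tau_k-\omega)\prod_j\Delta_j$. Hence $d^{-1}\log\Lambda\approx d^{-1}\log\Lambda^\circ$.

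We obtain $\ell(\st_k|\Om_k,T)\lesssim d^{-1}\log q_k(\st_k|\Om_k^\top\uv_k)$, and the reverse inequality is \eqref{eq:code}. Finally, $q_k(\st_k|\uv)=p(\st_k)\varphi_{\tau_k-\omega}(\uv-\st_k)/p(\uv)$ has a smooth denominator. Lemma~\ref{lem:smooth}(a) lets us replace $\Om_k^\top\uv_k$ by $\uv_k^\circ$.

\emph{Proof of Lemma~\ref{lem:stable}.} Drop $k$. Let $\bv=\st$ in (a) and $\bv=\sv$ in (b), and put $Y=\sqrt\lambda\bv+\nv$. Given $\st$, the vector $Y$ is independent of $W$, and it is also independent of $\uv^\circ$.

Apply \eqref{eq:code} to the density of $\st$ given $(\uv^\circ,Y)$, with $\Om^\top\uv$ substituted for $\uv^\circ$. Undoing the substitution by Lemma~\ref{lem:smooth}(a) gives $\ell(\st|\uv^\circ,Y)\lesssim\ell(\st|W,Y)$. With Lemma~\ref{lem:post},
\begin{align*}
\ell(Y|W)&=\ell(\st|W)+\ell(Y|\st)-\ell(\st|W,Y)\\
&\lesssim\ell(\st|\uv^\circ)+\delta+\ell(Y|\st)-\ell(\st|\uv^\circ,Y)\\
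&=\ell(Y|\uv^\circ)+\delta.
\end{align*}
We may take expectations. Indeed, $\ell(Y|W)\le0$, and $-\ell(Y|\uv^\circ)$ is uniformly integrable by \eqref{eq:code} with $q=\varphi_1$ and Assumption~\ref{as:reg}. Thus
\[
I(\bv;Y|W)\ge I(\bv;Y|\uv^\circ)-\delta d-o(d).
\]
By \eqref{eq:immse}, $\mmse(\bv|W)\ge\mmse(\bv|\uv^\circ,Y)-2\delta d/\lambda-o(d)$. The precisions of independent Gaussian observations add, which proves (b). For (a), let $\lambda\to0$ and use the continuity of \eqref{eq:mtilde}.

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

\emph{Step 1: the estimate.} Let $H$ be the logarithm of the number of values of $\Pi$, and put $h=H/d+\log d=o(d)$. Apply \eqref{eq:pin} to $\st$ given $(\Om,T,\Pi)$, with $\lambda_0=\sqrt{h/d}$, and let $Y$ be the resulting observation. By \eqref{eq:immse} it carries $o(d)$ information. The difference of the two sides of \eqref{eq:tr1} thus has vanishing mean, and its negative part vanishes in $L^1$ by \eqref{eq:code}. This proves \eqref{eq:tr1}.

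Let $\muv$ and $\boldsymbol\Sigma$ be the mean and covariance of $\st$ given $(\Om,T,\Pi,Y)$, so that $\E\|\boldsymbol\Sigma\|_F^2=O(d/\lambda_0)$. Round $\muv$ and $\Om\muv$ to points $\sh$ and $\hat\zv$ of a fixed $1$-net of the ball of radius $d$. The net has $\exp(O(d\log d))$ points, and the rounding errors are at most one with probability tending to one. Since $\|\boldsymbol\Sigma\|_F=o_P(d)$, Chebyshev's inequality gives \eqref{eq:tr2}.

\emph{Step 2: a fresh rotation.} Put $U=\Om^\top T$ and $W=(U,T,\Pi,\sh,\hat\zv)$. By rotation equivariance, $\Om$ is independent of $U$. Given $(U,T)$ it is therefore uniform on $\{\Om:\Om U=T\}$. This set is an isometric copy of $\SO(d-j)$, where $j$ is the fixed number of vectors in $T$.

The remaining entries of $W$ have entropy $O(hd)$. By \eqref{eq:T2} there is a matrix $\Om''$, uniform on this set given $W$, with $\E\|\Om-\Om''\|_F^2=O(h)$.

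Draw an independent Haar matrix $\mathbf Q$. Choose a rotation $\mathbf R$, depending only on $(T,\mathbf Q)$, with $\mathbf RT=\mathbf QT$ and $\operatorname{rank}(\mathbf R-\Id)\le2j+1$. Then $\Om'=\mathbf R\Om''$ is Haar on $\SO(d)$ given $W$, and $\E\|\Om-\Om'\|_F^2=O(h)$.

We generate $\Om'$ from $(\Om,W)$ and independent randomness, so it reveals nothing more about $\st$. Since $\|\Om-\Om'\|_{\rm op}\le2$,
\begin{align*}
\E\|(\Om-\Om')(\st-\muv)\|^2&\le2\,\E\big[\|\Om-\Om'\|_F\|\boldsymbol\Sigma\|_F\big]\\
&=O\big(\sqrt{hd/\lambda_0}\big)=o(d).
\end{align*}
Hence $\Om\st\simeq\zv':=\hat\zv+\Om'(\st-\sh)$. By Lemma~\ref{lem:smooth}(a), $d^{-1}\log f(\Om\st)\approx d^{-1}\log f(\zv')$.

\emph{Step 3: change of measure.} Let $\bar f(\rho)$ be the average of $f$ over the sphere of radius $\rho$ about $\hat\zv$. Given $(\Om,\Om',W)$, the density of $\st$ is $p(\st|\Om,W)$. Integrating first over $\st$ and then over the Haar matrix $\Om'$ gives
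\[
\E\left[\frac{f(\zv')}{\bar f(\|\st-\sh\|)}\cdot\frac{g(\st)}{p(\st|\Om,W)}\right]\le1,
\]
because $f$, $g$, $\sh$ and $\hat\zv$ are determined by $W$. By Markov's inequality, $d^{-1}$ times the logarithm of the integrand is $\lesssim0$.

Lemma~\ref{lem:smooth}(b) and the formula for the area of a sphere give
\[
d^{-1}\log\bar f(\|\st-\sh\|)\lesssim-\tfrac12\log\big(2\pi e\|\st-\sh\|^2/d\big).
\]
Finally, $(\Om,W)$ is determined by $(\Om,T,\Pi,Y)$. So \eqref{eq:code} and \eqref{eq:tr1} give $\ell(\st|\Om,W)\lesssim\ell(\st|\Om,T,\Pi)$. Together these prove \eqref{eq:tr3}.

\section{Proof of Lemma~\ref{lem:account}}\label{app:account}

Condition on $T$ throughout, and write $P(\Pi|\cdot)$ for the conditional probability of the realized board. By Bayes' rule,
\[
e^{dc}=\frac{P(\Pi|\zv)}{P(\Pi)},\quad e^{dc_k}=\frac{P(\Pi|\zv_k)}{P(\Pi)},\quad e^{da_k}=\frac{P(\Pi|\zv_k,\Om_k)}{P(\Pi|\Om_k)}.
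\]
Thus \eqref{eq:code} gives $0\lesssim c_k\lesssim c$. By (CI),
\[
P(\Pi|\zv)=\prod_l\mathsf P_l(\mathcal A_l),\qquad P(\Pi|\zv,\Om_k)=\prod_{l\ne k}\mathsf P_l(\mathcal A_l).
\]
Running the protocol on independent rotations with any given laws defines a distribution on boards. We use three such distributions in \eqref{eq:code}.
\begin{itemize}
\item Comparing $\mathsf Q_k(\mathcal A_k)\prod_{l\ne k}\mathsf P_l(\mathcal A_l)$ with $P(\Pi|\zv)$ gives $0\lesssim S_k$.
\item Comparing $\prod_l\mathsf Q_l(\mathcal A_l)$ with $P(\Pi)$ gives $c\lesssim\sum_lS_l$.
\item Comparing $\mathbf1\{\Om_k\in\mathcal A_k\}\prod_{l\ne k}\mathsf Q_l(\mathcal A_l)$ with $P(\Pi|\Om_k)$, and using $\ell(\Pi|\zv_k,\Om_k)\lesssim\ell(\Pi|\zv,\Om_k)$, gives $a_k\lesssim\sum_{l\ne k}S_l$.
\end{itemize}
Lastly, (CI) gives $P(\Pi|\zv_k)=\mathsf P_k(\mathcal A_k)P(\Pi|\zv_k,\Om_k)$, so
\[
e^{d(c_k-a_k)}=\mathsf P_k(\mathcal A_k)\,P(\Pi|\Om_k)/P(\Pi).
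\]
If $\mathsf Q_k$ is the law of $\Om_k$ given $T$, the last ratio is the density of $\Om_k$ given $\Pi$ with respect to $\mathsf Q_k$. Comparing it with the density $\mathbf1_{\mathcal A_k}/\mathsf Q_k(\mathcal A_k)$ gives $S_k\lesssim c_k-a_k$. Only boundedly many instances of \eqref{eq:code} were used, which proves the probability bound.

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

Attainability follows from Lemma~\ref{lem:SE}(b), with the final denoiser chosen as in Appendix~\ref{app:SE}. The final projection makes the normalized squared errors uniformly integrable.

For the converse we may fix the random string, by averaging. Run the competing method and the dithered algorithm side by side on the same schedule. Let $\mathsf Q_k$ be the law of $\Om_k$ given $T$ as it stood just after the latest turn of module $k$. Before its first turn, $\mathcal A_k=\SO(d)$ and $S_k=0$. By (CI), $S_k$ does not change when another module speaks. We show by induction that $S_k\lesssim0$ for all $k$ after every turn.

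Suppose that module $k$ has just spoken. The other $S_l$ are unchanged, so Lemma~\ref{lem:account} gives $a_k\lesssim0$. Apply Lemma~\ref{lem:transfer} with $g=q_k(\cdot|\Om_k^\top\uv_k)$ and with $f$ the density of $\zv_k$ given $(T,\Pi)$. This density is smooth because the summand $(\vv_k-\vv_l)/2$, $l\ne k$, affects neither $T$ nor $\Pi$. By Lemma~\ref{lem:post}, \eqref{eq:tr3} becomes
\begin{equation}\label{eq:step}
c_k-a_k\lesssim-\tfrac12\log\frac{\|\st_k-\sh\|^2}{r_kd}.
\end{equation}
By \eqref{eq:tr2}, $\|\st_k-\sh\|^2/d\lesssim r_k$. Project $\sh$ onto a large ball of radius $C\sqrt d$. With probability tending to one this changes nothing, and it makes the normalized squared error uniformly integrable.

By \eqref{eq:tr1} and $a_k\lesssim0$, Lemma~\ref{lem:stable}(a) applies to $W=(\Om_k,T,\Pi,Y)$. The expected normalized error is therefore at least $\tilde m_k(\tau_k)-o(1)=r_k-o(1)$. It follows that $\|\st_k-\sh\|^2/d\approx r_k$. Now \eqref{eq:step} and Lemma~\ref{lem:account} give $S_k\lesssim c_k-a_k\lesssim0$, which closes the induction.

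After the last turn, $a_k\lesssim0$ for every $k$. The view $W=(\Om_k,T,\Pi)$ depends on $\sv_k$ only through $\st_k$. Given $\Om_k$, estimating $\xv_k$ is equivalent to estimating $\sv_k$. Lemma~\ref{lem:stable}(b) with $\delta=0$ and $\lambda\to0$ completes the proof.

\section{Proof of Theorem~\ref{thm:any}}\label{app:any}

Fix the random string and a small $\delta>0$. Let $T$ come from $N$ cyclic turns of the dithered algorithm. Choose the constant $N$ so that
\[
0\le r_k-\tilde m_k(\tau_k)\le\delta^4\quad\text{for all }k,
\]
which is possible because $\nu_k-V_k(\tau_k)\to0$. Constants below do not depend on $d$, $N$ or $\delta$. In particular, $w_k$, $1-w_k$ and $r_k$ are bounded away from zero.

\emph{Step 1: use of contraction.} Let $p_\tau$ be the density of $\sv_k+\sqrt\tau\nv$. By Tweedie's formula, the hypothesis gives $-\nabla^2\log p_\tau\succeq(1-L)\Id/\tau$ at $\tau=\tau_k^*$. The same bound holds for $\tau\ge\tau_k^*$, since the variance parameters of strongly log-concave densities add under convolution \cite{saumard}.

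Put $b=\tau_k-\omega\ge\tau_k/2$. For every $\uv$, the covariance of $q_k(\cdot|\uv)$ is
\[
b\Id+b^2\nabla^2\log p_{\tau_k}(\uv)\preceq\kappa_k\Id,\qquad\kappa_k=L'b.
\]
Here $L'\in[(1+L)/2,1)$ is a constant chosen larger than every $w_k$. The family $q_k(\cdot|\uv)$ is closed under exponential tilting, so each member is sub-Gaussian with variance parameter $\kappa_k$. Set $\beta_k=r_k/\kappa_k=w_k/L'<1$.

\emph{Step 2: stopping.} Let $\Pi_t$ consist of the first $t$ bits of the competing method, with gains $c(t)$, $c_k(t)$ and $a_k(t)$. Because $B=o(d^2)$, a union bound makes Lemma~\ref{lem:account} hold uniformly in $t$. We take $\mathsf Q_k$ to be the law of $\Om_k$ given $T$.

Let $t_*$ be the first time that $c(t)\ge\delta$, or the final time if there is none. One bit raises $c$ by at most $-d^{-1}\log P(\text{bit}|T,\Pi_t)$, which exceeds $\epsilon$ with probability at most $2e^{-\epsilon d}$. From now on evaluate all gains at $t_*$. Then
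\begin{equation}\label{eq:small}
a_k\lesssim c_k\lesssim c\lesssim\delta.
\end{equation}

\emph{Step 3: one module.} Apply Lemma~\ref{lem:transfer} to $\Pi=(t_*,\Pi_{t_*})$. For $f$ take the density $p(\zv_k|T,\Pi_t)$, defined for deterministic $t$ and evaluated at $t=t_*$. These densities contain a common Gaussian convolution factor, as in Appendix~\ref{app:fixed}. Their first absolute moments are $O_P(\sqrt d)$ uniformly in $t$, by Doob's maximal inequality. So $f$ is smooth.

Conditioning additionally on $\{t_*=t\}$ multiplies a density given $(\Om_k,T,\Pi_t)$ by at most $1/P(t_*=t|\Om_k,T,\Pi_t)$. At $t=t_*$ this factor has mean at most $B+1$. Hence
\[
\ell(\st_k|\Om_k,T,\Pi)\lesssim\ell(\st_k|\Om_k,T)+a_k.
\]

Write $q=q_k(\cdot|\Om_k^\top\uv_k)$ and let $\muv_q$ be its mean. Put $\bv=\sh-\Om_k^\top\bar\zv_k$ and $\varepsilon=\|\bv\|^2/(r_kd)$. By \eqref{eq:tr2},
\[
\|\st_k-\sh\|^2/d\approx r_k(1-\varepsilon),
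\]
so $\varepsilon\lesssim1$. The covariance bound and Lemma~\ref{lem:SE}(b) show that $\muv_q\simeq\E[\st_k|\uv_k^\circ]$, and that $\st_k-\muv_q$ is asymptotically orthogonal to $\muv_q-\Om_k^\top\bar\zv_k$. Therefore
\[
\|\muv_q-\Om_k^\top\bar\zv_k\|^2/d\approx r_k-\tilde m_k(\tau_k)\le\delta^4.
\]

By Step 1, the function
\[
g(\sv)=q(\sv)\exp\Big(\frac{\langle\bv,\sv-\muv_q\rangle-\|\bv\|^2/2}{\kappa_k}\Big)
\]
is a sub-probability density. It is determined by $(\Om_k^\top T,\sh)$. Let $G=d^{-1}\log(g(\st_k)/q(\st_k))$. Then
\[
\beta_k\varepsilon/2-C\delta^2\lesssim G\lesssim a_k.
\]
The first inequality follows from \eqref{eq:tr2}. The second follows from \eqref{eq:code}, \eqref{eq:tr1} and Lemma~\ref{lem:post}. With \eqref{eq:small}, they give $\varepsilon\lesssim C\delta$.

Use \eqref{eq:tr3} and the bound $-\frac12\log(1-\varepsilon)\le\varepsilon/2+\varepsilon^2$, valid for $\varepsilon\le1/2$. We obtain
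\begin{align}
c_k&\lesssim a_k-G+\varepsilon/2+C\delta^2\notag\\
&\lesssim a_k+(1-\beta_k)\varepsilon/2+C\delta^2\lesssim a_k/\beta_k+C\delta^2,\label{eq:local}
\end{align}
where $C$ may change from one occurrence to the next.

\emph{Step 4: all modules.} By \eqref{eq:BL}, for each $t$ the function
\[
\Gamma(\zv)\prod_k\big(p(\zv_k|T,\Pi_t)/\Gamma_k(\zv_k)\big)^{1-w_k}
\]
has mass at most one. So \eqref{eq:code}, a union bound over $t$ and Lemma~\ref{lem:post} give
\[
\sum_k(1-w_k)c_k\lesssim c.
\]
In the other direction, Lemma~\ref{lem:account} and \eqref{eq:local} give
\[
c\lesssim\sum_k(c_k-a_k)\lesssim\sum_k(1-\beta_k)c_k+C\delta^2.
\]
Since $L'<1$, there is a constant $\vartheta>0$ with $1-\beta_k\le(1-\vartheta)(1-w_k)$ for all $k$. As $0\lesssim c_k$, the last two displays imply $\vartheta c\lesssim C\delta^2$.

For small $\delta$ this gives $c\lesssim\delta/2$. With probability tending to one, the threshold is thus never reached and $t_*$ is the final time. By \eqref{eq:small} and Lemma~\ref{lem:stable}(b) with $\lambda=\sqrt\delta$,
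\[
\liminf\mathcal R_k\ge m_k\Big(\frac{\tau_k}{1+\sqrt\delta\,\tau_k}\Big)-2\sqrt\delta.
\]
Since $\tau_k\ge\tau_k^*$ and $m_k$ is nondecreasing and continuous, letting $\delta\to0$ proves the bound. The argument applies along any subsequence of dimensions, which gives the $\Omega(d^2)$ formulation.

\end{document}
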